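\documentclass[english,twoside,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\SL}{\mathrm{SL}}

\title[The smallest gap between weak secrecy gains]{A note on the smallest gap between weak secrecy gains of unimodular lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The weak secrecy gain of a unimodular lattice is the value of its secrecy function at $y=1$. We ask how close two different weak secrecy gains can be. In every dimension $n\geq 9$, the smallest positive difference between their inverses is $2^{\kappa-\lfloor n/2\rfloor}$, where $\kappa\in\{2,3,4\}$ depends only on $n$ modulo $12$. We also answer the question for even unimodular lattices. For this, we determine the integral span of the theta series of both classes of lattices in every dimension. For even lattices, the only congruences are parity and Borcherds' congruence modulo $24$. For general unimodular lattices, congruences modulo $4$, $8$ and $16$ hold besides those given by the parity of the lattice and of its shadow. For each modulus, we construct two lattices whose standard expansions differ in one coefficient only, and by exactly that modulus.
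\end{abstract}
\maketitle

\section{Introduction}
To compare lattice codes for the Gaussian wiretap channel, Belfiore and Oggier \cite{BO} attached to a unimodular lattice $\Lambda\subset\mathbb{R}^n$ the secrecy function and the secrecy gain
\[
\Xi_\Lambda(y)=\frac{\Theta_{\Z^n}(yi)}{\Theta_\Lambda(yi)},\qquad \chi_\Lambda=\max_{y>0}\Xi_\Lambda(y).
\]
The number $\Xi_\Lambda(1)$ is known as the weak secrecy gain \cite{OSB}. A conjecture of Belfiore and Sol\'e \cite{BS}, which we will not use, says that it equals $\chi_\Lambda$.

Lin and Oggier \cite{LO} related the secrecy gain to the kissing number in dimensions up to $23$. Ernvall-Hyt\"onen \cite{EH} compared two lattices whose theta series agree up to the last coefficient left free by the theory of modular forms. She showed that the lattice with the smaller last coefficient is better, and that the difference of the inverses of the weak secrecy gains is proportional to the difference of these coefficients. She also exhibited two $40$-dimensional lattices with equal minima and kissing numbers, and with secrecy gains $4096/297$ and $4096/301$.

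This suggests two questions. Do such pairs exist in all higher dimensions? And how close can two different weak secrecy gains be? Modular forms alone do not give the answers, since one has to know which differences are realized by lattices.

We prove that such pairs always exist. We also prove that for $n\geq 9$ the smallest positive value of $\Xi_\Lambda(1)^{-1}-\Xi_{\Lambda'}(1)^{-1}$, over unimodular lattices of dimension $n$, is
\begin{equation}\label{gap}
\rho_n=2^{\kappa-\lfloor n/2\rfloor},\qquad
\kappa=\begin{cases}2&\text{if } n\equiv 3\pmod 6,\\ 4&\text{if } n\equiv 6\pmod{12},\\ 3&\text{otherwise.}\end{cases}
\end{equation}
Over even unimodular lattices of dimension $24m+8k$, where $m\geq1$ and $k\in\{0,1,2\}$, it is $24/4^{6m}$ if $k=0$, and $2\cdot 3^k/4^{6m+k}$ otherwise. These statements follow from Theorems \ref{even} and \ref{all}, which give all linear congruences satisfied by the theta series, and realize each modulus by a single pair of lattices.

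The closest earlier results that we know of are the following. Borcherds \cite[Theorem 12.1]{B95} found a congruence modulo $24$ for even unimodular lattices in dimension $24m$. Hopkins \cite{Hop} interpreted it topologically, and analogues for larger determinants are in \cite[Section 11]{B98}. Gaiotto and Johnson-Freyd \cite{GJF}, with the help of Elkies, found self-dual ternary codes of ``index'' $24$ up to length $60$, from classifications and by computer search. These give pairs attaining Borcherds' modulus for $m=1,2$. They conjectured that such codes exist in all lengths divisible by $12$. Our pairs exist for every $m$, but we do not claim that they come from such codes. For odd lattices, Borcherds \cite[Remark 2.12 and Corollary 3.8]{B00} obtained congruences for the number of roots, modulo $8$ in dimension $25$ and modulo $4$ in dimension $26$. Theorem \ref{all} contains congruences of this kind near every multiple of $12$, and shows that there are no further ones.

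\section{Preliminaries}
The facts in this section can be found in \cite{CS,CS98}. We write $q=e^{\pi i\tau}$, $\ee(x)=e^{2\pi ix}$ and $x^2=x\cdot x$, so that $\Theta_X=\sum_{x\in X}q^{x^2}$. Let $\vartheta_2,\vartheta_3,\vartheta_4$ be the Jacobi theta functions, let $\eta=q^{1/12}\prod_{j\geq1}(1-q^{2j})$, and put
\[
E_4=\Theta_{E_8},\qquad \Delta=\eta^{24},\qquad \Delta_8=\tfrac1{16}\vartheta_2^4\vartheta_4^4,\qquad \psi=\tfrac12\vartheta_2 .
\]
These four series have integer coefficients, and begin with $1$, $q^2$, $q$ and $q^{1/4}$. A unimodular lattice of dimension $n$ has an expansion
\begin{equation}\label{ar}
\Theta_\Lambda=\sum_{r=0}^{\lfloor n/8\rfloor}a_r\vartheta_3^{n-8r}\Delta_8^r,\qquad a_0=1.
\end{equation}
If it is even and $n=24m+8k$ with $k\in\{0,1,2\}$, then also
\begin{equation}\label{bj}
\Theta_\Lambda=\sum_{j=0}^m b_jE_4^{3(m-j)+k}\Delta^j,\qquad b_0=1.
\end{equation}
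At $\tau=i$ we have $\Delta_8/\vartheta_3^8=1/64$, $E_4/\vartheta_3^8=3/4$ and $\Delta/\vartheta_3^{24}=4^{-6}$. The two expansions therefore give, respectively,
\begin{equation}\label{value}
\frac1{\Xi_\Lambda(1)}=\sum_r\frac{a_r}{64^r},\qquad
\frac1{\Xi_\Lambda(1)}=\frac{3^k}{4^{6m+k}}\sum_j1728^{m-j}b_j .
\end{equation}

The \emph{shadow} $S=S(\Lambda)$ is the set of vectors $s$ with $s\cdot x\equiv x^2/2\pmod 1$ for all $x\in\Lambda$. It is a coset of $\Lambda$, it satisfies $S=-S$, and it contains $0$ only if $\Lambda$ is even. Its norms are congruent to $n/4$ modulo $2$, and
\begin{equation}\label{shadow}
\Theta_S=\sum_r\sigma_r\,\psi^{n-8r}\vartheta_4(2\tau)^{8r},\qquad \sigma_r=(-1)^r2^{n-12r}a_r .
\end{equation}
The series multiplying $\sigma_r$ begins with $q^{n/4-2r}$.

We will use Poisson summation in the following form. If $\Lambda$ is unimodular, $P$ is a homogeneous harmonic polynomial of degree $\ell$, and $g,h\in\mathbb{R}^n$, then
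\begin{multline}\label{poisson}
\sum_{x\in\Lambda+g}P(x)\ee(x\cdot h)e^{-\pi ix^2/\tau}\\
=(\tau/i)^{n/2}\tau^\ell\,\ee(g\cdot h)\sum_{x\in\Lambda+h}P(x)\ee(-x\cdot g)q^{x^2}.
\end{multline}
Finally, $\CT$ denotes the constant term of a series. A weakly holomorphic modular form of weight $2$ for $\SL_2(\Z)$ has constant term zero, by the residue theorem.

\section{Separating the weak secrecy gains by congruences}
There are two theorems, one for each of the expansions \eqref{bj} and \eqref{ar}.

\begin{theorem}\label{even}
Let $n=24m+8k$ with $k\in\{0,1,2\}$, and let $1\leq j\leq m$. Put $\beta(n,j)=24$ if $n=24j$, and $\beta(n,j)=2$ otherwise.
\begin{itemize}
\item[(a)] For every even unimodular lattice of dimension $n$, the coefficient $b_j$ is divisible by $\beta(n,j)$.
\item[(b)] There are even unimodular lattices $\Lambda,\Lambda'$ of dimension $n$ with
\[
\Theta_\Lambda-\Theta_{\Lambda'}=\beta(n,j)\,E_4^{3(m-j)+k}\Delta^j .
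\]
\end{itemize}
\end{theorem}

Part (a) is known. The series $\Theta_\Lambda-E_4^{n/8}$ has even coefficients, so the $b_j$ with $j\geq1$ are even. The divisibility of $b_m$ by $24$ for $n=24m$ is Borcherds' theorem, in the form \cite[Theorem 5.10]{Hop}.

\begin{theorem}\label{all}
Let $1\leq r\leq n/8$ and $d=n-12r$. Put
\[
\alpha(n,r)=\begin{cases}
2&\text{if } d\geq3,\\
4&\text{if } d=2,\\
8&\text{if } d\in\{0,1\},\\
16&\text{if } d\in\{-2,-1\},\\
2^{1-d}&\text{if } d\leq-3\text{ and } n>8r,\\
2^{-d}&\text{if } n=8r.
\end{cases}
\]
\begin{itemize}
\item[(a)] For every unimodular lattice of dimension $n$, the coefficient $a_r$ is divisible by $\alpha(n,r)$.
\item[(b)] There are unimodular lattices $\Lambda,\Lambda'$ of dimension $n$ with
\[
\Theta_\Lambda-\Theta_{\Lambda'}=\alpha(n,r)\,\vartheta_3^{n-8r}\Delta_8^r .
\]
\end{itemize}
\end{theorem}

As $\vartheta_3^n$ and $E_4^{n/8}$ are themselves theta series, we obtain at once the following.

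\begin{corollary}
The $\Z$-span of the theta series of the unimodular lattices of dimension $n$ has a basis consisting of $\vartheta_3^n$ and the forms in Theorem~\ref{all}(b). For even unimodular lattices, a basis consists of $E_4^{n/8}$ and the forms in Theorem~\ref{even}(b).
\end{corollary}

\begin{corollary}\label{gaps}
For unimodular lattices of dimension $n\geq9$, every difference $\Xi_\Lambda(1)^{-1}-\Xi_{\Lambda'}(1)^{-1}$ is an integer multiple of the number $\rho_n$ in \eqref{gap}, and $\rho_n$ itself occurs. For even unimodular lattices of dimension $n=24m+8k\geq24$, the same holds with $\beta(n,m)3^k/4^{6m+k}$ in place of $\rho_n$.
\end{corollary}

\begin{proof}
The even case follows from \eqref{value} and Theorem \ref{even}, because $24$ divides $1728$. In the general case, we must find the smallest of the powers of two
\[
\alpha(n,r)64^{-r}=2^{\kappa_r-\lfloor n/2\rfloor},\qquad \kappa_r=\log_2\alpha(n,r)+\lfloor d/2\rfloor .
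\]
Exactly one $r$ has $-5\leq d\leq6$, and it satisfies $1\leq r<n/8$. For $d=-5,\dots,6$ the values of $\kappa_r$ are $3,3,2,3,3,3,3,3,2,3,3,4$. All other $r$ have $\kappa_r\geq4$.
\end{proof}

We now prove the congruences, and leave the constructions to the next section. The idea of extracting information from theta series with harmonic coefficients and the vanishing of a constant term in weight $2$ comes from Venkov \cite[Chapter 18]{CS} and Borcherds \cite{B95}.

\begin{proof}[Proof of Theorem \ref{all}(a)]
The series $\Theta_\Lambda-\vartheta_3^n$ has even coefficients, so $a_r$ is even. If $\Lambda$ is odd, then $\Theta_S$ has even coefficients. If $\Lambda$ is even, then $\Theta_S-\vartheta_4(2\tau)^n$ does. By \eqref{shadow}, $\sigma_r$ is an integer, and it is even when $n>8r$. This settles $|d|\geq3$.

Replacing $\Lambda$ by $\Lambda\oplus\Z$ keeps $a_r$ and raises $d$ by one. It therefore remains to prove
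\begin{equation}\label{goal}
8\mid\sigma_r\ \text{ if } d=-1,\qquad 16\mid\sigma_r\ \text{ if } d\in\{1,2\}.
\end{equation}
In these cases $n\geq11$ and $8\nmid n$, so $\Lambda$ is odd. Let $\Lambda_0$ be its even sublattice. A unimodular lattice of rank at least $5$ over the $2$-adic integers $\Z_2$ splits off a hyperbolic plane \cite[93:18]{OM}. Hence $\Lambda_0\otimes\Z_2$ contains vectors $e_i,f_i$ ($i=1,2,3$) with $e_i\cdot f_i=1$ and with all other inner products, including the norms, equal to zero.

\emph{Step 1: $\sigma_r$ as a sum over the shadow.} We have $\psi=\eta(2\tau)^2/\eta(\tau)$ and $\vartheta_4(2\tau)=\eta(\tau)^2/\eta(2\tau)$. Put
\[
X=\frac{\vartheta_4(2\tau)^8}{\psi^8}=\frac{\eta(\tau)^{24}}{\eta(2\tau)^{24}},\qquad
H=\psi^{-n}X^{-r}=\eta^{-12r}\psi^{-d}=\sum_tc(t)q^{-t}.
\]
The $c(t)$ are integers, and $H\Theta_S=\sum_j\sigma_jX^{j-r}$. Let $D=q\,\frac{d}{dq}$ and $Y=-DX/(2X)$. Then $Y\in1+24q^2\Z[[q^2]]$, and $\CT[X^jY]=0$ for $j\neq0$. Thus $\sigma_r=\CT[H\Theta_SY]$. Since $\Theta_S$ has even coefficients,
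\[
\sigma_r\equiv\sigma\pmod{16},\qquad\text{where } \sigma=\CT[H\Theta_S].
\]

\emph{Step 2: second moments.} For $u,w\in\Lambda_0$, the finite sum
\[
B(u,w)=\sum_{s\in S/\pm1}c(s^2)(s\cdot u)(s\cdot w)
\]
is an integer. The polynomial $P(x,t)=(x\cdot u)(x\cdot w)-(u\cdot w)t^2$ is harmonic on $\mathbb{R}^{n+1}$. Define
\[
\varphi=\eta^{-12r}\vartheta_3^{-d-1}\sum_{(x,t)\in\Lambda\oplus\Z}P(x,t)q^{x^2+t^2}.
\]
This is a Laurent series in $q$ with even coefficients, and $\varphi(-1/\tau)=\tau^2\varphi(\tau)$ by \eqref{poisson}. Put $\varphi_1(\tau)=\varphi(\tau+1)$ and $\varphi_2(\tau)=\tau^{-2}\varphi_1(-1/\tau)$. The shadow of $\Lambda\oplus\Z$ is $S\times(\Z+\frac12)$, so \eqref{poisson} gives
\[
\varphi_2=(-1)^r2^{-d}H\Bigl(\sum_{s\in S}(s\cdot u)(s\cdot w)q^{s^2}-(u\cdot w)\Theta_S\frac{D\psi}{\psi}\Bigr).
\]
Only even integer powers of $q$ occur here. It follows that $\varphi+\varphi_1+\varphi_2$ is weakly holomorphic of weight $2$ for $\SL_2(\Z)$, and so $\CT\varphi_2=-2\CT\varphi\in4\Z$. Also $D\psi/\psi\in\frac14+2\Z[[q^2]]$, whence $\CT[H\Theta_SD\psi/\psi]\in\sigma/4+4\Z$. Therefore
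\[
B(u,w)-(u\cdot w)\sigma/8\in2^{d+1}\Z+2\Z .
\]
We extend this by linearity to $\Lambda_0\otimes\Z_2$, and take $u=e_1$, $w=f_1$. For $d=-1$ we get $8\mid\sigma$, as required. For $d\in\{1,2\}$ we get $\sigma/8\equiv B(e_1,f_1)\pmod2$, and we must show that $B(e_1,f_1)$ is even.

\emph{Step 3: moments of order $\ell=d+2$.} Let $d\in\{1,2\}$. Fix $s_0\in S$, and put $\varepsilon(s)=\ee((s-s_0)\cdot s_0)=\pm1$ for $s\in S$. Then $\varepsilon(-s)=(-1)^n\varepsilon(s)=(-1)^\ell\varepsilon(s)$. For $u\in\mathbb{C}^n$ with $u^2=0$, the polynomial $(x\cdot u)^\ell$ is harmonic. Consider
\[
J=\eta^{-n-2d}\sum_{s\in S}\varepsilon(s)(s\cdot u)^\ell q^{s^2}.
\]
Only even integer powers of $q$ occur in $J$. Formula \eqref{poisson} with $g=h=s_0$ gives
\[
J(-1/\tau)=\ee(-n/4)(\tau/i)^{-d}\tau^\ell J(\tau)=\tau^2J(\tau).
\]
Hence $\CT J=0$. Write $\eta^{-n-2d}=\sum_t\tilde c(t)q^{-t}$. Jacobi's identity for $\eta^3$ shows that $\eta^3\equiv\psi\pmod2$, so $\tilde c(t)\equiv c(t)\pmod 2$. The symmetric multilinear form
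\[
T(u_1,\dots,u_\ell)=\sum_{s\in S/\pm1}\varepsilon(s)\tilde c(s^2)(s\cdot u_1)\cdots(s\cdot u_\ell)
\]
takes values in $\Z_2$ on $\Lambda_0\otimes\Z_2$. Modulo $2$ it depends only on the set $\{u_1,\dots,u_\ell\}$, and it is congruent to $B(u,w)$ when this set is $\{u,w\}$.

Since $\CT J=0$, the polynomial $T(u,\dots,u)$ vanishes on the complex quadric $u^2=0$. It is thus divisible by $u^2$ over $\Q$, and it also vanishes at isotropic vectors over $\Q_2$. Take $u=e_1+ye_2$. For all $\xi,\zeta$, the vector $u+\xi e_3+\zeta f_3-\xi\zeta f_1$ is isotropic. Substituting it and taking the coefficient of $\xi\zeta$, we obtain
\begin{equation}\label{rel}
T(u,\dots,u,f_1)=(\ell-1)\,T(u,\dots,u,e_3,f_3).
\end{equation}
If $\ell=3$, the case $y=0$ shows that $T(e_1,e_1,f_1)$ is even. If $\ell=4$, the coefficient of $y$ in \eqref{rel} gives $T(e_2,e_1,e_1,f_1)=2T(e_1,e_2,e_3,f_3)$, which is even. Permuting the three planes, we see that $T(e_1,e_3,e_3,f_3)$ is even, and hence so is $T(e_1,e_1,e_3,f_3)$. Now the case $y=0$ shows that $T(e_1,e_1,e_1,f_1)$ is even. In both cases $B(e_1,f_1)$ is even, and \eqref{goal} follows.
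\end{proof}

\section{Changing one coefficient at a time}
All our pairs are neighbours in the sense of Kneser \cite{Kn}. Let $K$ be a unimodular lattice of dimension $n$, and let $v$ satisfy $2v\in K$ and $v^2\in\Z$. For $p=v$ or $p\in S(K)$, put
\[
F_p=\sum_{x\in K+p}\ee((x-p)\cdot v)\,q^{x^2}.
\]
We call $\ee((x-p)\cdot v)=\pm1$ the \emph{sign} of $x$. The vectors $x$ and $-x$ have the same sign, because $2p\cdot v\in\Z$. Note that $v\notin K$ if $F_v$ has no constant term.

\begin{lemma}\label{pair}
If $v\notin K$ and $s\in S(K)$, there are unimodular lattices $\Lambda,\Lambda'$ with
\[
\Theta_\Lambda-\Theta_{\Lambda'}=F_v,\qquad \Theta_{S(\Lambda)}-\Theta_{S(\Lambda')}=\pm F_s .
\]
Both contain $K_0=\{x\in K:x\cdot v\in\Z\}$. If $v\in S(K)$ and $8\mid n$, both are even.
\end{lemma}

\begin{proof}
Choose $y\in K\setminus K_0$, and put $\Lambda=K_0\cup(K_0+v)$ and $\Lambda'=K_0\cup(K_0+v+y)$. These are integral lattices containing $K_0$ with index $2$, so they are unimodular. The first formula and the last assertion are immediate.

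Both shadows lie in $s+K_0^*=(K+s)\cup(K+s+v)$. For $z$ in this set, put $f(x)=z\cdot x-x^2/2$. Then $z\in S(\Lambda)$ exactly when $f(v)\in\Z$, and $z\in S(\Lambda')$ exactly when $f(v)+f(y)+\frac12\in\Z$. If $z\in K+s+v$, then $f(y)\in\Z+\frac12$ and the two conditions coincide. If $z\in K+s$, then $f(y)\in\Z$ and $f(v)\in\frac12\Z$, so exactly one of them holds. Such a $z$ contributes $\ee(f(v))q^{z^2}$ to the difference, which proves the second formula.
\end{proof}

Next we choose $K$. Let $A\subset\Q^n$ be an even lattice of any rank, and put $G=(A+\Z^n)/\Z^n$. Define
\[
K=\{x\in A+\Z^n: x\cdot A\subset\Z\}=A+M,\qquad M=\{x\in\Z^n:x\cdot A\subset\Z\}.
\]
This lattice is integral, and $M$ has index $|G|$ both in $K$ and in $\Z^n$. Hence $K$ is unimodular. From now on $s=(\frac32,\dots,\frac32)$, and $v$ is a vector with entries in $\{0,\frac32\}$ and integral norm. We assume that $s$ and $v$ have integral inner products with $A$. Then $s\in S(K)$ and $2v\in K$.

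Let $p\in\{v,s\}$. For $g,h\in G$, represented by vectors of $A$, the series
\[
W(g,h)=\sum_{x\in\Z^n+p+g}\ee((x-p)\cdot v+x\cdot h)\,q^{x^2}
\]
does not depend on the representatives. By orthogonality of characters, the contribution of the coset $\Z^n+p+g$ to $F_p$ is $|G|^{-1}\sum_{h\in G}W(g,h)$.

Up to a constant of modulus one, $W(g,h)$ is a product of $n$ one-dimensional sums. The $t$-th sum vanishes if $p_t+g_t$ and $v_t+h_t$ both lie in $\Z+\frac12$. In general $W(g,h)=w(g,h)q^{\mu(g)}+{}$higher terms, where
\begin{equation}\label{lead}
\begin{gathered}
\mu(g)=\sum_{t}\operatorname{dist}(p_t+g_t,\Z)^2,\\
|w(g,h)|=\prod_{t:\ p_t+g_t\in\Z+1/2}|2\cos\pi(v_t+h_t)|.
\end{gathered}
\end{equation}
We write $\gamma(g)=|G|^{-1}\sum_hw(g,h)$. This is a sum of signs of vectors, so it is an integer, and $\gamma(-g)=\gamma(g)$.

To define $A$, we distribute the $n$ coordinates among the cells of a table with rows $0,\dots,3$ and columns $0,\dots,4$. The sizes $m_1,\dots,m_4$ of columns $1,\dots,4$ will be positive and congruent modulo $3$. Define vectors $z_1,z_2,u_1,u_2$ as follows. In rows $0,\dots,3$, the pair of entries of $z_1,z_2$ is $\frac32$ times
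\[
(0,0),\ (1,0),\ (0,1),\ (1,1),
\]
respectively. In columns $0,\dots,4$, the pair of entries of $u_1,u_2$ is $\frac23$ times
\[
(0,0),\ (1,0),\ (0,1),\ (1,1),\ (1,-1).
\]
Then $u_i\cdot u_j\in\frac13\Z$. Let $\epsilon_1,\epsilon_2$ be standard basis vectors in columns $1$ and $2$. Adding $2\epsilon_j$ to $u_i$ changes $u_i\cdot u_j$ by $\pm\frac13$ modulo $\Z$, and preserves the other two of $u_1^2$, $u_1\cdot u_2$, $u_2^2$ modulo $\Z$. By such additions we make all three integral. The $u_i$ remain in $\frac23\Z^n$, so they have even norms, and integral inner products with $\frac32\Z^n$. Let $A$ be generated by $z_1,z_2,u_1,u_2$. We use two kinds of tables.
\begin{itemize}
\item[(I)] All coordinates are in row $0$, and column $0$ is empty. The vector $v$ has exactly one nonzero entry in each of the columns $1,\dots,4$. We put $N=3$.
\item[(II)] We have $8\mid n$, and rows $1,2,3$ have sizes congruent to $4$ modulo $8$. The cell $(0,0)$ is empty, the other cells of row $0$ contain one coordinate each, and the other cells of column $0$ are nonempty. We put $v=s$ and $N=6$.
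\end{itemize}
In both cases the assumptions on $A$, $s$ and $v$ hold, and $G\cong(\Z/N\Z)^2$.

We may also replace $(u_1,u_2)$ by $(u_1+2\epsilon_2,u_2-2\epsilon_1)$. We call this \emph{twisting}; it is a lattice version of Vafa's discrete torsion \cite{Va}. It preserves $G$ and all the assumptions. If $g$ and $h$ have coefficients $(\xi_1,\xi_2)$ and $(\zeta_1,\zeta_2)$ at $u_1,u_2$, it multiplies $W(g,h)$ by $\ee((\xi_2\zeta_1-\xi_1\zeta_2)/3)$.

\begin{lemma}\label{unit}
For tables of both kinds, $W(g,h)=0$ unless $g,h$ is a basis of $G$. Let $g$ have order $N$. Assume that $4\mu(g)\in\Z$ in case (I), that $\mu(g)\in2\Z$ in case (II), and that $|w(g,h)|=N/\sqrt3$ whenever $g,h$ is a basis. Then $\gamma(g)\in\{0,\pm1\}$, and $\gamma(g)\neq0$ after twisting if necessary.
\end{lemma}

\begin{proof}
Suppose that $g,h$ is not a basis. Then either their $3$-parts are dependent, or $N=6$ and their $2$-parts are dependent. In the first case $g$ and $h$ are both integral on some cell $(0,j)$ with $j\geq1$. In the second they are both integral on some cell $(i,0)$ with $i\geq1$. This cell contains a coordinate with $p_t=v_t=\frac32$, so $W(g,h)=0$.

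The elements completing $g$ to a basis are the $2N$ elements of $\pm h_0+\Z g$, for some $h_0$. Hence $|\gamma(g)|\leq2/\sqrt3<2$.

Let $x=y+p+g$, with $y\in\Z^n$, have norm $\mu(g)$. Modulo $1$ we have $x\cdot g\equiv y\cdot g$. In case (I), $y\cdot g\in\frac13\Z$ and $4x^2\equiv8y\cdot g$. In case (II), $x^2/2\equiv y\cdot g$. So $x\cdot g\in\Z$ in both cases. It follows that $w(g,h+g)=w(g,h)$, and
\begin{equation}\label{gamma}
\gamma(g)=\frac{w(g,h_0)+w(g,-h_0)}{N}.
\end{equation}
Twisting multiplies the two nonzero terms in the numerator by different cube roots of unity. Their sum cannot vanish both before and after.
\end{proof}

In the two proofs below it suffices to obtain the differences up to sign, since $\Lambda$ and $\Lambda'$ can be interchanged.

\begin{proof}[Proof of Theorem \ref{even}(b)]
Adding copies of $E_8$ to both lattices multiplies the difference by a power of $E_4$. So we only need to obtain $24\Delta^m$ in dimension $24m$, and $2E_4\Delta^m$ in dimension $24m+8$, for every $m\geq1$. We use tables of kind (II), for which Lemma \ref{pair} gives even lattices.

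A \emph{row block} consists of four coordinates in one row, one in each of the columns $1,\dots,4$. A \emph{column block} consists of three coordinates in one column, one in each of the rows $1,2,3$.

Let $g\in G$ have order $6$. There are $i,j\geq1$ such that the $2$-part of $g$ is integral exactly on rows $0,i$, and its $3$-part exactly on columns $0,j$. The distance from $s_t+g_t$ to $\Z$ is as follows.
\[
\begin{array}{c|cc}
&\text{columns }0,j&\text{other columns}\\ \hline
\text{rows }0,i&1/2&1/6\\
\text{other rows}&0&1/3
\end{array}
\]
Thus every row block contributes $1/3$ to $\mu(g)$, and every column block contributes $1/4$. In both cases this is one twelfth of the size of the block. If $g,h$ is a basis, then on the cells $(0,j)$, $(i,0)$, $(i,j)$ the entries of $h$ have orders $3,2,6$ modulo $\Z$. The corresponding factors in \eqref{lead} are $\sqrt3$, $2$ and $1$. So $|w(g,h)|=2\sqrt3$, provided that the cell $(i,0)$ contains just one coordinate.

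\emph{Dimension $24m$.} Take one row block in row $0$, two row blocks in row $2$, one column block in column $0$, and $8m-5$ column blocks in column $1$. Rows $1,2,3$ have sizes $8m-4$, $8m+4$, $8m-4$, and columns $1,\dots,4$ have sizes $24m-12,3,3,3$. All $24$ elements $g$ of order $6$ have $\mu(g)=2m$, and Lemma \ref{unit} applies to each of them. The other elements contribute nothing. By \eqref{bj}, $F_v=\lambda\Delta^m$, where $\lambda$ is the sum of these $24$ numbers $\gamma(g)$.

We claim that they are all equal. The definition of $W$ and \eqref{poisson} give
\[
W(g,h)(\tau+1)=W(g,g+h)(\tau),\quad W(g,h)(-1/\tau)=\tau^{12m}W(h,-g)(\tau).
\]
So $\SL_2(\Z)$ permutes the holomorphic functions $W(g,h)/\Delta^m$, where $g,h$ runs through the bases. They are bounded as $\operatorname{Im}\tau\to\infty$. Their elementary symmetric functions are therefore constant, and hence so is each of them. Thus $W(g,h)=w(g,h)\Delta^m$, and $w$ is constant on each orbit of $\SL_2(\Z)$. There are two orbits of bases, distinguished by the determinant $\pm1$ modulo $6$, and each supplies one term of \eqref{gamma}. This proves the claim. After twisting if necessary, $\lambda=\pm24$.

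\emph{Dimension $24m+8$.} In the previous table, move one row block from row $2$ to row $3$. Then add one coordinate to each of the cells $(2,0)$, $(3,0)$, and three coordinates to each of $(2,1)$, $(3,1)$. The row sizes become $8m-4$, $8m+4$, $8m+4$, and the column sizes become $24m-6,3,3,3$. The blocks still contribute $2m$ to $\mu(g)$. The eight new coordinates contribute a positive amount unless $i=j=1$, in which case they contribute zero. Exactly two elements $\pm g$ have $i=j=1$, and Lemma \ref{unit} applies to them. By \eqref{bj}, $F_v=2\gamma(g)E_4\Delta^m$, and we can arrange that $\gamma(g)=\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}(b)]
We find $(K,v)$ with $F_v=\pm\alpha(n,r)\vartheta_3^{n-8r}\Delta_8^r$. Suppose first that $d$ occurs in the following list, and that $3r+d\geq1$.
\[
\begin{array}{r|l@{\qquad}r|l}
d&(\delta_1,\dots,\delta_4)&d&(\delta_1,\dots,\delta_4)\\ \hline
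3&(0,1,1,1)&-3&(0,-1,-1,-1)\\
2&(0,0,1,1)&-4&(0,-1,-1,-2)\\
0&(0,0,0,0)&-5&(0,-1,-2,-2)\\
&&-6&(0,-2,-2,-2)
\end{array}
\]
Take a table of kind (I) with $m_j=3r+d-3\delta_j$. These numbers are positive, and their sum is $n$. Each nonzero $g\in G$ is integral on exactly one column $j$, and each column arises from exactly one pair $\pm g$. By \eqref{lead},
\[
\mu(g)=\begin{cases}(n-m_j)/9=r+\delta_j/3&\text{if } p=v,\\ m_j/4+(n-m_j)/36=n/4-2r-2\delta_j/3&\text{if } p=s.\end{cases}
\]
In both cases $|w(g,h)|=\sqrt3$ for every basis $g,h$. Indeed, the coordinate of column $j$ in the support of $v$ gives the factor $\sqrt3$, and any other factor is $1$.

All exponents in $F_v$ exceed $r-1$, and all exponents in $F_s$ exceed $n/4-2(r+1)$. By \eqref{ar} and \eqref{shadow}, the two lattices of Lemma \ref{pair} have the same coefficients $a_i$ for $i<r$ and for $i>r$. Hence $F_v=\lambda\vartheta_3^{n-8r}\Delta_8^r$. Here $\lambda$ is the coefficient of $q^r$ in $F_v$, and $\pm2^d\lambda$ is the coefficient of $q^{n/4-2r}$ in $F_s$.

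If $d=3$, only the pair $\pm g$ belonging to column $1$ contributes to the first of these coefficients. By Lemma \ref{unit} we can arrange that $\lambda=\pm2$. If $d<0$, only this pair contributes to the second coefficient, and we can arrange that $2^d\lambda=\pm2$.

If $d=0$ or $d=2$, then $\lambda$ is a sum of eight or four terms $\gamma(g)\in\{0,\pm1\}$, with $p=v$. We can make one of them nonzero. We show that there is no cancellation. The coset $\Z^n+v+g$ has two vectors of norm $r$. They differ by a standard basis vector, which is not in $K$, so at most one of them lies in $K+v$. Let $x,x'\in K+v$ be such vectors for elements $g,g'$ belonging to different columns $j,j'$. Then $x\cdot x'\in\frac12\Z$, and $x\cdot x'\in\Z$ exactly when the signs of $x$ and $x'$ agree.

The support of $v$ contributes at most $\frac2{12}+\frac2{36}<\frac12$ to $|x\cdot x'|$. Outside this support, columns $j$ and $j'$ contribute nothing. Of the other two columns, $g-g'$ is integral on one and $g+g'$ on the other. Outside the support of $v$, the products $x_tx'_t$ are therefore $\frac19$ on one and $-\frac19$ on the other. These two columns have the same size, so their contributions cancel. Hence $x\cdot x'=0$, and all signs agree. Thus $0<|\lambda|\leq\alpha(n,r)$, and part (a) forces equality.

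We need one more example, for $(n,r)=(18,2)$, where $d=-6$. Let $A$ be generated by $(\frac23,\dots,\frac23)$, and let $v$ have eight nonzero entries. All vectors in $K+v$ have norm at least $\min(2,\frac8{36}+\frac{10}9)>1$, so $F_v=\lambda\vartheta_3^2\Delta_8^2$. The vectors of norm $\frac12$ in $K+s$ are $\pm(\frac16,\dots,\frac16)$. Hence $2^{-6}\lambda=\pm2$, as required.

The remaining cases follow by taking orthogonal sums of pairs $(K,v)$, under which $F_v$ is multiplicative. The pair $(\Z,0)$ has $F_v=\vartheta_3$. The pair $K=E_8=D_8^+$, $v=(1,0,\dots,0)$ leads to the lattices $\Z^8$ and $E_8$, and has $F_v=\vartheta_3^8-E_4=16\Delta_8$. Adding copies of $\Z$ gives $d>3$ from $d=3$, and $d=1$ from $d=0$. The sum $E_8^r$ settles $n=8r$, and $E_8\oplus\Z$ settles $(n,r)=(9,1)$. Now all cases with $-6\leq d\leq-3$ and $n>8r$ are covered, since among them only $(9,1)$ and $(18,2)$ have $3r+d\leq0$. Adding copies of $\Z$ gives $d=-2,-1$ from $d=-3$. Finally, if $d\leq-7$ and $n>8r$, then $\alpha(n,r)=16\,\alpha(n-8,r-1)$, and we add $E_8$ and use induction.
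\end{proof}

\section{Same short vectors, different secrecy gains}
By \eqref{ar}, the numbers of vectors of norms up to $\lfloor n/8\rfloor$ determine the secrecy gain $\chi_\Lambda$. By \eqref{bj}, norms up to $2\lfloor n/24\rfloor$ suffice among even lattices. We can now show that the last norm is always needed, even when the minima and the kissing numbers agree.

\begin{corollary}\label{last}
For every $n\geq24$ there are two unimodular lattices of dimension $n$ with the same minimum, the same kissing number and the same number of vectors of each norm less than $\lfloor n/8\rfloor$, but with different secrecy gains. For every $n\geq48$ divisible by $8$, the same holds for even unimodular lattices, with $2\lfloor n/24\rfloor$ in place of $\lfloor n/8\rfloor$.
\end{corollary}

\begin{proof}
Take the pairs constructed above for $r=\lfloor n/8\rfloor$ and for $j=\lfloor n/24\rfloor$. Their common sublattice $K_0$ contains a vector of norm $2$. One can take a root of $D_8$ in a summand $E_8$, or the difference of two standard basis vectors in one cell on which $v$ has equal entries. As the theta series agree up to $q^2$ at least, the minima and the kissing numbers agree.

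The maximum of $\Xi_\Lambda$ is attained. Indeed, $\Xi_\Lambda(y)$ tends to $1$ as $y\to0$ or $y\to\infty$, and unless $\Lambda\cong\Z^n$ it exceeds $1$ for large $y$, since $\Lambda$ has fewer than $2n$ vectors of norm $1$. The difference $\Theta_\Lambda-\Theta_{\Lambda'}$ is positive on the imaginary axis, so $\chi_\Lambda<\chi_{\Lambda'}$.
\end{proof}

Let us return to dimension $40$. The moduli $\alpha(40,r)$ for $r=1,\dots,5$ are
\[
2,\quad 2,\quad 2,\quad 2^9,\quad 2^{20}.
\]
The theta series of the two lattices in \cite{EH} agree up to $q^4$, and their coefficients of $q^5$ are $1048576=2^{20}$ and $0$. They therefore differ by $2^{20}\Delta_8^5$, which by Theorem \ref{all} is the smallest possible change in the last coefficient. By \eqref{value}, the inverses of their weak secrecy gains differ by $2^{20}/64^5=(301-297)/4096$. (This also shows that the denominator $4^{5\lfloor n/8\rfloor}$ printed in \cite[Theorem 3]{EH} should read $4^{3\lfloor n/8\rfloor}$.)

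The smallest gap in this dimension comes from the middle coefficient instead. There are two lattices whose theta series differ by $2\vartheta_3^{16}\Delta_8^3$, and the inverses of their weak secrecy gains differ by $\rho_{40}=2^{-17}$, which is $128$ times smaller. These two lattices contain short vectors. Our results do not determine the smallest gap among lattices with a prescribed large minimum.

\end{document}
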